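\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theproposition}{S\arabic{proposition}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}
\newcommand{\rhon}{\widehat{\rho}}
\newcommand{\taun}{\widehat{\tau}}
\newcommand{\Qn}{\widehat{Q}}
\newcommand{\bZ}{\boldsymbol{Z}}

\title{Nonsense rank correlations between arbitrary random walks}
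\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonsense rank correlation between independent random walks requires no moment, centring or continuity condition on the increments. We assume only that the two increment vectors are separately exchangeable and that their numbers of nonzero entries diverge. Under this assumption we determine all joint limit laws of Spearman's rho and Kendall's tau. They are the mixtures of laws generated by lexicographically ordered processes with exchangeable increments, and the Brownian limit of Xie and Zhu is one of them. Both marginals of every limit are absolutely continuous on $[-1/4,1/4]$. The constant $1/4$ is sharp for both coefficients, because every other point of $[-1,1]$ is an atom of some limit. It follows that the conventional rank tests reject independence with probability tending to one, uniformly over all continuous increment distributions.
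\end{abstract}

\section{Introduction}

Two unrelated random walks often look strongly correlated. Yule~\cite{yule} found this by experiment, and Phillips~\cite{phillips} explained it by showing that the Pearson coefficient has a random limit. The variance and higher moments of that limit were computed by Ernst et al.~\cite{esw,erz}, and its density was recently derived by Pillai~\cite{pillai}. Zhu and Xie~\cite{zx} obtained a nondegenerate limit for distance correlation.

The closest earlier work is that of Xie and Zhu~\cite{xz}, who treat Spearman's rho and Kendall's tau. For independent and identically distributed increments that are continuous, centred and of finite variance, they prove joint convergence to functionals of two Brownian motions. They also show that the marginal limits have densities, and deduce that the conventional rank tests reject with probability tending to one. Rank methods for random walks had been studied in unit-root testing~\cite{bg}. The ranks of a single centred finite-variance walk converge to the Wiener permuton; see Borga et al.~\cite[\S\,5.3]{bfw}.

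The limits just described are all Brownian. Ranks, however, are often chosen precisely because tails may be heavy or unknown. A general random walk has no scaling limit, and its largest steps may have different orders of magnitude. We ask what the rank coefficients can converge to in that generality, and whether some choice of increments can make them vanish with positive limiting probability.

We give three answers. Theorem~\ref{thm:limit} identifies exactly the possible joint limits, for increments that may be heavy-tailed, discrete, uncentred, merely exchangeable, and dependent on the sample size. Theorem~\ref{thm:density} shows that every marginal limit has a density on $[-1/4,1/4]$, and that no larger interval has this property. Corollaries~\ref{cor:uniform} and~\ref{cor:tests} show that the conventional tests fail uniformly in the increment distributions. For independent increments they also give a necessary and sufficient condition for the rejection probability to tend to one. The limit theorem, the existence of densities and the rejection result of~\cite{xz} are recovered as special cases.

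Two established methods enter the proofs. Kallenberg's theory of exchangeable increments~\cite{k73,k05} describes limits on a single scale. We iterate it, because ties on one scale are resolved on the next. For absolute continuity we differentiate with respect to jump times, as in the stratification method~\cite{dls,ns,blm}. Here all these derivatives can vanish with positive probability. The main work is to classify the paths on which this happens, and the constant $1/4$ comes from that classification.

Section~\ref{sec:limit} describes the limits, and Section~\ref{sec:density} their densities and atoms. Section~\ref{sec:tests} treats rank tests, and Section~\ref{sec:discussion} lists open questions. All proofs are in the supplementary material that follows the main text.

\section{The class of limit laws}\label{sec:limit}

\subsection{Model and statistics}

For each $n\geq2$, let $\varepsilon=(\varepsilon_1,\ldots,\varepsilon_n)$ and $\eta=(\eta_1,\ldots,\eta_n)$ be real random vectors, whose law may change with $n$. Put
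$$
X_k=\varepsilon_1+\cdots+\varepsilon_k,\qquad Y_k=\eta_1+\cdots+\eta_k,\qquad X_0=Y_0=0.
$$

\begin{assumption}[Exchangeable increments]\label{ass}
\leavevmode
\begin{enumerate}
\item[(i)] The law of $(\varepsilon,\eta)$ is unchanged when the coordinates of the two vectors are permuted separately.
\item[(ii)] The number of nonzero coordinates of each vector tends to infinity in probability.
\end{enumerate}
\end{assumption}

Two independent random walks with fixed increment distributions satisfy Assumption~\ref{ass} unless one of them is identically zero.

For measurable paths $f,g$ on $[0,1]$, and with $\sgn(0)=0$, let
\begin{align*}
\mathcal R(f,g)&=3\int_{[0,1]^3}\sgn\{f(t)-f(s)\}\sgn\{g(t)-g(u)\}\dd s\dd t\dd u,\\
\mathcal T(f,g)&=\int_{[0,1]^2}\sgn\{f(t)-f(s)\}\sgn\{g(t)-g(s)\}\dd s\dd t.
\end{align*}
These agree with the occupation functionals of~\cite{xz} when neither path spends positive time at one level. Writing $X^{(n)}(t)=X_{\lceil nt\rceil}$ and $Y^{(n)}(t)=Y_{\lceil nt\rceil}$, the sample coefficients of Spearman and Kendall are
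\begin{equation}\label{eq:sample}
\rhon=\frac{n^2}{n^2-1}\,\mathcal R(X^{(n)},Y^{(n)}),\qquad
\taun=\frac{n}{n-1}\,\mathcal T(X^{(n)},Y^{(n)}).
\end{equation}
Tied levels thus receive midranks. The proof of Theorem~\ref{thm:limit} shows that the proportion of tied pairs tends to zero in probability, so the usual tie corrections do not affect the limits.

\subsection{Layered processes}

Let $U_1,U_2,\ldots$ be independent uniform variables on $[0,1]$, and let $B$ be an independent Brownian bridge. For constants $\alpha\in\mathbb R$, $\sigma\geq0$ and $\beta\in\ell^2$, consider
\begin{equation}\label{eq:Z}
Z(t)=\alpha t+\sigma B(t)+\sum_{i\geq1}\beta_i\{I(U_i\leq t)-t\},\qquad 0\leq t\leq1.
\end{equation}
The series converges uniformly, almost surely~\cite[Theorem~3.15]{k05}. Hence $Z$ is right-continuous with left limits, and its only jumps are those of size $\beta_i$ at the times $U_i$. Suppose that $\sigma=0$ and that $\beta$ has finite support. We then call $Z$ a \emph{step process} if $\alpha=\sum_i\beta_i$, and \emph{piecewise linear} otherwise. Every process \eqref{eq:Z} other than a step process is called \emph{proper}.

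A scaling limit that is a step process does not determine the ranks, because it is constant between jumps. We therefore retain smaller scales as further coordinates. A \emph{layered process} is a finite or infinite sequence $\bZ=(Z_1,Z_2,\ldots)$ of processes \eqref{eq:Z}, built from the same $B$ and $(U_i)$, with two properties. Every term is a step process, except the last term of a finite sequence. Also, $\pr\{\bZ(s)=\bZ(t)\}=0$ for almost every $(s,t)$.

The sign of a vector is the sign of its first nonzero coordinate. With this convention, $\mathcal R$ and $\mathcal T$ apply to layered processes. For example, $\bZ(t)=(I(U_1\leq t),B(t))$ describes a path with one overwhelming upward step, whose levels on either side of that step are ordered by $B$.

\subsection{All joint limits}

Let $\mathcal L$ be the set of laws of $(\mathcal R(\bZ,\bZ'),\mathcal T(\bZ,\bZ'))$, where $\bZ$ and $\bZ'$ are independent layered processes. A mixture over $\mathcal L$ is a law $\int_{\mathcal L}\nu\,M(\mathrm d\nu)$, where $M$ is a probability measure on $\mathcal L$.

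\begin{theorem}\label{thm:limit}
The set $\mathcal L$ is weakly compact. Under Assumption~\ref{ass}, every subsequence has a further subsequence along which $(\rhon,\taun)$ converges in distribution, with all mixed moments, to a mixture over $\mathcal L$. Conversely, every mixture over $\mathcal L$ is the limit law of $(\rhon,\taun)$ in some model satisfying Assumption~\ref{ass}.
\end{theorem}

Subsequences are unnecessary in the following cases. Consider a walk whose increments are independent with a fixed common distribution. We say that it is \emph{attracted to} a process $L$ if one of two conditions holds.
\begin{enumerate}
\item[(A)] There are $a_n\to\infty$ with $X_n/a_n\dto L(1)$, where $L$ is a strictly stable L\'evy process that is not identically zero. Brownian motion and a nonzero linear drift are allowed.
\item[(B)] The tail $\pr(|\varepsilon_1|>x)$ is slowly varying, $\pr(\varepsilon_1>x)/\pr(|\varepsilon_1|>x)\to p\in[0,1]$, and $L(t)=\sum_i3^{-i}\xi_iI(U_i\leq t)$. Here the $\xi_i$ are independent signs, independent of $(U_i)$, with $\pr(\xi_i=1)=p$.
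\end{enumerate}

\begin{corollary}\label{cor:stable}
If two independent walks are attracted to $L_1$ and $L_2$, taken to be independent, then
$$
(\rhon,\taun)\dto(\mathcal R(L_1,L_2),\mathcal T(L_1,L_2)),
$$
and all mixed moments converge.
\end{corollary}

Centred increments of finite positive variance give Theorem~1 of~\cite{xz}. In case (B) no affine normalization of $X_n$ has a nondegenerate limit, yet the rank coefficients converge. The order induced by $L$ in that case is the one defining the recursive separable permuton of F\'eray and Rivera-Lopez~\cite{frl}.

\section{Marginal densities and atoms}\label{sec:density}

Let $\Qn$ denote either $\rhon$ or $\taun$. Two increasing walks give $\Qn=1$, so limits can have atoms. The next theorem determines exactly where.

\begin{theorem}\label{thm:density}
Under Assumption~\ref{ass}, let $Q$ be the limit in distribution of $\Qn$ along a subsequence.
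\begin{enumerate}
\item[(a)] The restriction of the law of $Q$ to $[-1/4,1/4]$ is absolutely continuous. In particular, $\pr(Q=0)=0$.
\item[(b)] If the $\varepsilon_i$ are independent with a fixed common distribution and $\limsup_m|\E\sgn(X_m)|<1$, then the whole law of $Q$ is absolutely continuous.
\item[(c)] For either coefficient and every $x$ with $1/4<|x|\leq1$, there are two independent random walks, with fixed continuous increment distributions, for which some subsequential limit satisfies $\pr(Q=x)>0$.
\end{enumerate}
\end{theorem}

Part (b) covers every symmetric increment distribution and every centred one of finite variance, and it imposes nothing further on the second walk. It therefore extends the density assertion in Proposition~1 of~\cite{xz}.

The atoms in (c) have a simple origin. Let $f$ have slope one and a single jump $-a$ at time $u$. Over the window $(u-a,u+a)$, it runs twice through the same levels. Let $g$ have slope one and two jumps $-c$, whose windows lie in $(u-a,u)$ and $(u,u+a)$. Then
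\begin{equation}\label{eq:example}
\mathcal R(f,g)=1-4a^3-16c^3,\qquad \mathcal T(f,g)=1-2a^2-4c^2,
\end{equation}
and small changes in the three jump times alter neither value. This arrangement is possible when $0<2c<a<1/2$. Both values tend to $1/4$ as $(a,c)\to(1/2,1/4)$. Part (a) says that no other construction comes closer to zero.

\section{Uniform failure of conventional rank tests}\label{sec:tests}

\subsection{Uniform dispersion}

Since the model may change with $n$, Theorem~\ref{thm:density} yields a uniform statement. Fix any integers $k_n\leq n$ with $k_n\to\infty$. Let $\mathcal P_n$ consist of all laws satisfying Assumption~\ref{ass}(i) under which each vector has at least $k_n$ nonzero entries. This class contains every pair of independent walks with continuous increments.

\begin{corollary}\label{cor:uniform}
For either coefficient,
$$
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n}\ \sup_{|x|\leq1/4}P(|\Qn-x|\leq\delta)=0.
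$$
\end{corollary}

By Theorem~\ref{thm:density}(c), this fails if $1/4$ is replaced by any larger number.

\subsection{Rejection probabilities}

Spearman's $t$ test, the normal approximations and the exact rank tests all reject when $|\Qn|$ exceeds a threshold of order $n^{-1/2}$; see~\cite[\S\,5]{xz}.

\begin{corollary}\label{cor:tests}
Let $c_n\geq0$ and $c_n\pto0$. Under Assumption~\ref{ass},
\begin{equation}\label{eq:reject}
\pr(|\Qn|>c_n)\longrightarrow1.
\end{equation}
For deterministic $c_n$, the convergence is uniform over $\mathcal P_n$. If, for each $n$, the walks are independent and each has independent and identically distributed increments, then \eqref{eq:reject} holds if and only if $n\pr(\varepsilon_1\neq0)\to\infty$ and $n\pr(\eta_1\neq0)\to\infty$.
\end{corollary}

The choice $Y_k=k$ is allowed. Thus the two-sided Mann--Kendall test reports a trend, with probability tending to one, in every random walk that is not identically zero.

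\section{Discussion}\label{sec:discussion}

The Brownian form of the limit depends on the increments, but the failure of the conventional tests does not. Under Assumption~\ref{ass}(i), a valid reference distribution is obtained by permuting increments rather than levels. This is the classical permutation principle, applied to other path statistics by Boguslavskaya~\cite{bog}. The proof of Theorem~\ref{thm:limit} shows that the reference distribution obtained by permuting both vectors approaches $\mathcal L$.

Our argument uses compactness and gives no rate in Corollary~\ref{cor:tests}. For Kendall's test, the worst-case acceptance probability cannot decay faster than $n^{-1/4}$. To see this, let $X_k=k$, and let the $\eta_i$ independently equal $-n$ with probability $1/n$ and $1$ otherwise. With probability tending to $e^{-1}$ there is exactly one negative step, at a uniform position $k+1$. Then $\taun=\{(n-2k)^2-n\}/\{n(n-1)\}$, which lies in the acceptance region for order $n^{3/4}$ values of $k$. We do not know whether this example gives the worst rate. We also leave open which mixtures in Theorem~\ref{thm:limit} arise from independent increments.

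\section*{Supplementary material}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theHequation}{S\arabic{equation}}

Throughout, $|A|$ is the Lebesgue measure of a set $A$.

\section{Proof of Theorem~\ref{thm:limit}}\label{s:limit}

\begin{lemma}\label{lem:ties}
Let $Z$ be proper and $c\in\mathbb R$. Then $\pr\{Z(t)-Z(s)=c\}=0$ whenever $0<t-s<1$, apart from finitely many values of $t-s$ if $Z$ is piecewise linear.
\end{lemma}

\begin{proof}
This is clear if $\sigma>0$. If $Z$ is piecewise linear, the increment is a fixed nonzero multiple of $t-s$ plus one of finitely many constants. Otherwise, select infinitely many jumps, each at most one third of the preceding one in modulus, and condition on the times of the other jumps. At most one sequence of values of the selected indicators $I(s<U_i\leq t)$ gives the increment $c$, and each sequence has probability zero.
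\end{proof}

Say that random paths $f_n$ converge to $f$ \emph{in order} if, for each $k$ and almost every $(t_1,\ldots,t_k)$, the array $(\sgn\{f_n(t_i)-f_n(t_j)\})_{i,j}$ converges in distribution to the corresponding array for $f$. This holds if positive multiples of $f_n$ converge to $f$ in finite-dimensional distributions and $\pr\{f(s)=f(t)\}=0$ almost everywhere.

\begin{lemma}\label{lem:order}
Let $f_n\to f$ and $g_n\to g$ in order, with $f_n$ independent of $g_n$ and $f$ independent of $g$. Then $(\mathcal R,\mathcal T)(f_n,g_n)\dto(\mathcal R,\mathcal T)(f,g)$. The convergence is joint with that of any countable family of functionals $\iint\phi(s,t)\sgn\{f_n(t)-f_n(s)\}\dd s\dd t$ with bounded measurable $\phi$.
\end{lemma}

\begin{proof}
Each mixed moment is an integral over finitely many times. Its integrand is a bounded weight, times the expectation of a product of signs for $f_n$, times a similar expectation for $g_n$. Dominated convergence gives convergence of these moments, which suffices because the variables are bounded.
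\end{proof}

\begin{lemma}\label{lem:flat}
For every layered $\bZ$ and $\delta>0$, there is a proper $Z$, built from the same $B$ and $(U_i)$, such that with probability at least $1-\delta$ we have $\sgn\{Z(t)-Z(s)\}=\sgn\{\bZ(t)-\bZ(s)\}$ for all $s,t$.
\end{lemma}

\begin{proof}
Discard layers that vanish identically. The increments of a step layer $Z_l$ lie in a finite deterministic set. Let $d_l$ be the least nonzero modulus in that set, and let $C_l$ be the sum of the moduli of the jumps of $Z_l$. For a last layer, let $C_l$ bound all its increments with probability at least $1-\delta$. Choose positive weights decreasing so fast that $\sum_{m>l}\lambda_mC_m<\lambda_ld_l$ for every step layer $l$. Then $Z=\sum_l\lambda_lZ_l$ has the form \eqref{eq:Z} and has the required signs. In the finite case the last layer is proper, since otherwise ties would have positive probability, and so $Z$ is proper. In the infinite case $Z$ has the same ties as $\bZ$, and so is again proper.
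\end{proof}

For $v\in\mathbb R^n$, put $\|v\|^2=\sum_iv_i^2+(\sum_iv_i)^2$. Let $P_nv(t)$ be the sum of $v_i$ over the $\lceil nt\rceil$ indices $i\leq n$ with the smallest $U_i$. This is the partial-sum path of a uniform permutation of $v$, and it is linear in $v$. Write $v_n\to(\alpha,\sigma,\beta)$ if $v_{n,i}\to\beta_i$ for each $i$ and
$$
\sum_iv_{n,i}\to\alpha,\qquad \sum_iv_{n,i}^2\to\sigma^2+\sum_i\beta_i^2,\qquad \lim_{k\to\infty}\limsup_{n\to\infty}\max_{i>k}|v_{n,i}|=0.
$$
The next lemma is a version of Kallenberg's convergence criterion~\cite{k73} that retains the jump times. We prove it by H\'ajek's coupling~\cite{hajek}.

\begin{lemma}\label{lem:scale}
If $v_n\to(\alpha,\sigma,\beta)$, then $((U_i),P_nv_n)$ converges in finite-dimensional distributions to $((U_i),Z)$, with $Z$ given by \eqref{eq:Z}.
\end{lemma}

\begin{proof}
The count $N_n=\#\{i\leq n:U_i\leq t\}$ is independent of the ranking of $U_1,\ldots,U_n$. Given $N_n$, the difference between $P_nv_n(t)$ and $\sum_iv_{n,i}I(U_i\leq t)$ is, up to sign, a sum of $m=|N_n-\lceil nt\rceil|$ entries drawn without replacement. Its conditional second moment is at most $\|v_n\|^2m/n$, so the difference tends to zero in $L^2$. Next,
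$$
\sum_iv_{n,i}I(U_i\leq t)=t\sum_iv_{n,i}+\sum_iv_{n,i}\{I(U_i\leq t)-t\}.
$$
Take $j_n\to\infty$ so slowly that $\sum_{i\leq j_n}(v_{n,i}-\beta_i)^2\to0$. In the last sum, the part with $i\leq j_n$ converges in $L^2$ to the series in \eqref{eq:Z}. The remaining part is independent of $U_1,\ldots,U_{j_n}$, and it converges to $\sigma B$ by Lindeberg's theorem.
\end{proof}

\begin{lemma}\label{lem:extract}
Let $x_n\in\mathbb R^n$, for infinitely many $n$, have a diverging number of nonzero entries. Along a subsequence, $P_nx_n$ converges in order to a layered process.
\end{lemma}

\begin{proof}
Arrange the entries by decreasing modulus, and put $v_n^{(1)}=x_n$. Suppose that $v_n^{(l)}$ has been defined and agrees with $x_n$ outside a fixed finite set of coordinates. It is then nonzero for large $n$, and its moduli decrease beyond a fixed index. Along a subsequence, therefore,
$$
v_n^{(l)}/\|v_n^{(l)}\|\longrightarrow(\alpha_l,\sigma_l,\beta^{(l)}),\qquad \alpha_l^2+\sigma_l^2+\sum_i(\beta_i^{(l)})^2=1.
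$$
Let $Z_l$ be the corresponding process, and stop if it is proper. Otherwise $\beta^{(l)}$ is nonzero and finitely supported, and $v_n^{(l)}/\|v_n^{(l)}\|-\beta^{(l)}$ tends to zero in the norm $\|\cdot\|$. Choose $i_l$ with $\beta^{(l)}_{i_l}\neq0$ and set
$$
e_{n,l}=v^{(l)}_{n,i_l}/\beta^{(l)}_{i_l},\qquad v_n^{(l+1)}=v_n^{(l)}-e_{n,l}\beta^{(l)}.
$$
Then $e_{n,l}\sim\|v_n^{(l)}\|$ and $\|v_n^{(l+1)}\|=o(e_{n,l})$. By induction, $v_n^{(l+1)}$ vanishes at $i_1,\ldots,i_l$. If the construction never stops, take a diagonal subsequence.

At any stage $m$ that is reached,
$$
P_nx_n=\sum_{l<m}e_{n,l}P_n\beta^{(l)}+P_nv_n^{(m)}.
$$
For fixed $t$ and $l<m$, we have $P_n\beta^{(l)}(t)=Z_l(t)$ with probability tending to one. By Lemma~\ref{lem:scale}, the $m$ normalized summands converge jointly to $(Z_1,\ldots,Z_m)$ at any finite set of times. Each scale is negligible relative to the preceding one. Hence the signs of the increments of $P_nx_n$ converge jointly to the lexicographic signs, up to an error bounded by the probability that one of these increments vanishes in all $m$ layers.

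If the construction stops at $m$, that probability is zero for almost all times, by Lemma~\ref{lem:ties}. Otherwise fix $0<t-s=h<1$ and condition on the $U_i$ with $i\notin\{i_1,\ldots,i_m\}$. The equations $Z_l(t)=Z_l(s)$, $l\leq m$, form a nonsingular triangular system in the indicators $I(s<U_{i_l}\leq t)$. They hold with probability at most $\max(h,1-h)^m$, which tends to zero. In both cases $(Z_l)$ is layered and is the limit in order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Consider the laws of $(\rhon,\taun)$ obtained by independent uniform permutations of two deterministic vectors of any common length, each with at least $k$ nonzero entries. Let $\mathcal K_k$ be the closure of this set of laws, and let $\mathcal K=\bigcap_k\mathcal K_k$. These sets are compact. Equation \eqref{eq:sample} and Lemmas~\ref{lem:order} and~\ref{lem:extract} give $\mathcal K\subseteq\mathcal L$.

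For a proper $Z$, the vectors
$$
v_{n,i}=\beta_iI(i\leq n^{1/2})+(-1)^i\sigma n^{-1/2}+n^{-1}\Big(\alpha-\sum_{j\leq n^{1/2}}\beta_j\Big)
$$
converge to $(\alpha,\sigma,\beta)$, because $\sum_{j\leq n^{1/2}}|\beta_j|=O(n^{1/4})$. Their numbers of nonzero entries diverge, since otherwise ties would persist in the limit, contrary to Lemma~\ref{lem:ties}. Thus the law associated with two proper processes belongs to $\mathcal K$ and is attained along all $n$. Such laws are dense in $\mathcal L$ by Lemma~\ref{lem:flat}. Hence $\mathcal L=\mathcal K$.

Now let Assumption~\ref{ass} hold, and let $\Lambda_n$ be the conditional law of $(\rhon,\taun)$ given the two multisets of increments. By (i), the two orderings are conditionally independent and uniform. By (ii), $\pr(\Lambda_n\in\mathcal K_k)\to1$ for each $k$. The $\Lambda_n$ take values in a compact metric space, so every subsequence has a further subsequence with a limit law $M$, and $M(\mathcal K)=1$. Taking expectations gives convergence to $\int\nu\,M(\mathrm d\nu)$. Moments converge by boundedness.

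Conversely, choosing at random among finitely many pairs of the vectors above realizes any finite mixture of laws from proper pairs. These mixtures are dense among all mixtures over $\mathcal L$, and a diagonal choice completes the proof.
\end{proof}

\section{Proof of Corollary~\ref{cor:stable}}

By Lemma~\ref{lem:order}, it suffices to show that $X^{(n)}\to L$ in order. In case (A), characteristic functions show that $X^{(n)}/a_n\to L$ in finite-dimensional distributions, and $\pr\{L(s)=L(t)\}=0$ for $s\neq t$.

In case (B) we use Darling's theorem~\cite{darling}: for independent nonnegative variables with a common slowly varying tail, the ratio of the sum to the maximum tends to one in probability. So, with probability tending to one, $X^{(n)}(t)-X^{(n)}(s)$ has the sign of its summand of largest modulus. Put $H(x)=\pr(|\varepsilon_1|>x)$. Slow variation gives $H(x-)/H(x)\to1$. The points $(i/n,\sgn\varepsilon_i,nH(|\varepsilon_i|))$ therefore converge to a Poisson process with intensity $\mathrm dt\times\{p\delta_1+(1-p)\delta_{-1}\}\times\mathrm dx$. Hence the rescaled positions and the signs of the $k$ increments of largest modulus converge to $(U_i,\xi_i)_{i\leq k}$. Letting $k\to\infty$, the limiting signs are jointly given by $\xi_i$ for the least $i$ with $s<U_i\leq t$. This is the sign of $L(t)-L(s)$. \qed

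\section{Processes with a Brownian component}\label{s:brown}

In Sections~\ref{s:brown}--\ref{s:linear}, $X$ and $Y$ are independent proper processes, and $Q=Q(X,Y)$ is either $\mathcal R(X,Y)$ or $\mathcal T(X,Y)$. We fix a Borel set $N$ of Lebesgue measure zero and study the event
$$
\mathcal E=\{Q\in N\}.
$$
Since $Q$ is symmetric, every statement also holds with $X$ and $Y$ interchanged.

By Lemma~\ref{lem:ties}, the occupation distribution function $F_Y(y)=|\{t:Y(t)\leq y\}|$ is almost surely continuous. The rank path $r(t)=r_Y(t)=F_Y\{Y(t)\}$ is thus right-continuous and preserves Lebesgue measure. Define $F_X$ and $r_X$ likewise. We have
\begin{equation}\label{eq:w}
Q=\iint_{s<t}\sgn\{X(t)-X(s)\}\,w(s,t)\dd s\dd t,\qquad
w(s,t)=\begin{cases}6\{r(t)-r(s)\}&\text{for }\mathcal R,\\ 2\sgn\{Y(t)-Y(s)\}&\text{for }\mathcal T.\end{cases}
\end{equation}
The function $F_Y$ takes only countably many values more than once. So, for almost every $u$,
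\begin{equation}\label{eq:wsign}
\sgn w(u,t)=\sgn\{Y(t)-Y(u)\}\quad\text{for all }t.
\end{equation}

We use the following fact repeatedly~\cite{sv}.
\begin{quote}
(D) If $\phi$ is a real function on an interval and $A$ is a null set, then $\phi'=0$ at almost every point of $\phi^{-1}(A)$ at which $\phi$ is differentiable.
\end{quote}
We also use two symmetries of \eqref{eq:Z}. The increments are stationary, and the reversed process $Z(1)-Z((1-t)-)$ has the same law as $Z$.

\begin{proposition}\label{prop:brown}
If $X$ has $\sigma>0$, then $\pr(\mathcal E)=0$.
\end{proposition}

\begin{proof}
The idea is to raise $X$ at times when $Y$ is near its highest rank. Put $M(t,y)=|\{s:|X(s)-X(t)|<y\}|$. We first show that there is a function $\kappa$, with $\kappa(c)\to0$ as $c\downarrow0$, such that
\begin{equation}\label{eq:kappa}
\pr\{M(t,y)<cy\}\leq\kappa(c)\qquad(0\leq t\leq1,\ 0<y\leq1).
\end{equation}
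Let $\Omega=\sup X-\inf X$. The path meets at most $\Omega/y+2$ cells $[ky,(k+1)y)$. For one cell, consider the times $t\leq1/2$ at which $X$ is in the cell and spends less than $cy$ there during $(t,1/2)$. These times have measure at most $cy$. Hence the inequality
$$
|\{s\in(t,t+1/2):|X(s)-X(t)|<y\}|<cy
$$
holds on a set of $t\in[0,1/2]$ of measure at most $c(\Omega+2)$. By stationarity, its probability does not depend on $t$. This gives \eqref{eq:kappa} for $t\leq1/2$ with $\kappa(c)=\E\min\{1,2c(\Omega+2)\}$. Time reversal covers $t>1/2$.

Now condition on $Y$ and fix $0<\delta<1/2$. By right-continuity, $r>1-\delta$ on some nondegenerate closed interval $K\subset(0,1)$. Let $H=\{s:r(s)>1-2\delta\}$, so that $K\subseteq H$ and $|H|=2\delta$. With $w_0=6\delta$ for $\mathcal R$ and $w_0=2$ for $\mathcal T$,
$$
w(s,t)\geq w_0\{1-2I(s\in H)\}\qquad(t\in K).
$$
Let $g$ be the tent function of height one supported on $K$, and put $\bar g=\int g$. For $0<\lambda\leq1$, equation \eqref{eq:w} gives, almost surely,
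\begin{align*}
D_\lambda&:=\frac{Q(X+\lambda g,Y)-Q(X-\lambda g,Y)}{2w_0\lambda}\\
&=\frac1{w_0\lambda}\iint_{g(t)>g(s)}I\big[|X(t)-X(s)|<\lambda\{g(t)-g(s)\}\big]\,w(s,t)\dd s\dd t\\
&\geq\frac1\lambda\int_KM\{t,\lambda g(t)\}\dd t-\frac2\lambda\int_KM_H\{t,\lambda g(t)\}\dd t,
\end{align*}
where $M_H$ is defined like $M$ with $s$ restricted to $H$.

By \eqref{eq:kappa} and Markov's inequality, the first term is at least $c\bar g/2$ outside an event of probability at most $2\kappa(c)$. For the second, the Gaussian component gives $\pr\{|X(t)-X(s)|<y\}\leq y\sigma^{-1}\{h(1-h)\}^{-1/2}$, where $h=|t-s|$. Thus $\E M_H(t,y)\leq Cy\delta^{1/2}$, with $C$ depending only on $\sigma$. Another use of Markov's inequality yields
\begin{equation}\label{eq:Dbound}
\pr(D_\lambda<c\bar g/4\mid Y)\leq2\kappa(c)+8C\delta^{1/2}/c.
\end{equation}

The variable $\zeta=\sigma\int g'\dd B/\int(g')^2$ is a nondegenerate normal variable independent of $X-\zeta g$. Given $X-\zeta g$ and $Y$, the integrand in \eqref{eq:w} is bounded and monotone in $\zeta$ for each $(s,t)$. So $Q$ has bounded variation in $\zeta$ and is differentiable almost everywhere. By (D), $D_\lambda\to0$ as $\lambda\downarrow0$, almost surely on $\mathcal E$. Fatou's lemma shows that $\pr(\mathcal E\mid Y)$ is at most the right side of \eqref{eq:Dbound}. Let $\delta\downarrow0$ and then $c\downarrow0$.
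\end{proof}

\section{Differentiation in the jump times}

From now on, jump indices refer to nonzero jumps. The \emph{chord} $J_i$ of jump $i$ of $X$ is the open interval between $X(U_i-)$ and $X(U_i)$. Put
$$
S_i=\{t:X(t)\in J_i\},\qquad G_i=\int_{S_i}w(U_i,t)\dd t.
$$
By right-continuity, $|S_i|>0$ as soon as $S_i$ contains a time less than one. For $Y$, write $\gamma_j$, $V_j$ and $S'_j$ in place of $\beta_i$, $U_i$ and $S_i$.

Subtracting finitely many terms $\beta_iI(U_i\leq t)$ leaves a proper process that is independent of the corresponding jump times. Lemma~\ref{lem:ties} therefore shows that, almost surely, the values $X(U_i-)$, $X(U_i)$ and $X(V_j)$, over all $i$ and $j$, are distinct. The same holds for $Y$. We work on this event.

\begin{lemma}\label{lem:critical}
Almost surely on $\mathcal E$, the following hold for all jumps $i\neq k$ of $X$ and all jumps $j$ of $Y$.
\begin{enumerate}
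\item[(a)] $G_i=0$.
\item[(b)] The values $X(U_k-)$ and $X(U_k)$ are both in $J_i$ or both outside its closure. Thus chords of $X$ are nested or disjoint.
\item[(c)] The relations $U_i\in S'_j$ and $V_j\in S_i$ do not both hold.
\item[(d)] For $Q=\mathcal R$, up to null sets, $S_i\subseteq S'_j$ if $U_i\in S'_j$, and $S'_j\subseteq S_i$ if $V_j\in S_i$. If neither relation holds, then $|S_i\cap S'_j|=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X^\circ(t)=X(t)-\beta_iI(U_i\leq t)$, and put
$$
\Delta(s,t)=\sgn\{X^\circ(t)-X^\circ(s)+\beta_i\}-\sgn\{X^\circ(t)-X^\circ(s)\}.
$$
As a function of $u=U_i$, with all other variables fixed, $Q$ equals a constant plus $\iint_{s<u\leq t}\Delta w$. This function is Lipschitz, and its derivative is, almost everywhere,
$$
\int_u^1\Delta(u,t)w(u,t)\dd t-\int_0^u\Delta(s,u)w(s,u)\dd s.
$$
Here $\Delta(u,t)=2\sgn(\beta_i)I(t\in S_i)$ for almost every $t>u$, and $\Delta(s,u)=2\sgn(\beta_i)I(s\in S_i)$ for almost every $s<u$. Using only that $w$ is bounded and antisymmetric, we get
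\begin{equation}\label{eq:first}
\partial Q/\partial U_i=2\sgn(\beta_i)G_i.
\end{equation}
Fact (D) and Fubini's theorem prove (a).

Delaying a jump from $v$ to $v+h$ changes the path only on $[v,v+h)$. Hence $G_i$ is Lipschitz in $U_k$, and in $V_j$, on each side of $U_i$. Almost surely,
$$
\partial G_i/\partial U_k=\big[I\{X(U_k-)\in J_i\}-I\{X(U_k)\in J_i\}\big]w(U_i,U_k),
$$
and $w(U_i,U_k)\neq0$. Applying (D) on $\{G_i=0\}$ proves (b). For $Q=\mathcal T$ we find in the same way that
$$
\partial G_i/\partial V_j=-4\sgn(\gamma_j)I(V_j\in S_i)I(U_i\in S'_j),
$$
which gives (c).

For $Q=\mathcal R$, we have $G_i=6\int_{S_i}r-6|S_i|r(U_i)$ and $\partial r(U_i)/\partial V_j=\sgn(\gamma_j)I(U_i\in S'_j)$. Also,
$$
\int_{S_i}r=\frac{|S_i|}2+\iint_{s<t}\sgn\{Y(t)-Y(s)\}\,\frac{I(t\in S_i)-I(s\in S_i)}2\dd s\dd t.
$$
This can be differentiated by \eqref{eq:first}, applied to $Y$ with the displayed weight. The result is
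$$
\partial G_i/\partial V_j=6\sgn(\gamma_j)\big\{|S_i\cap S'_j|-|S'_j|I(V_j\in S_i)-|S_i|I(U_i\in S'_j)\big\}.
$$
By (D), the expression in braces vanishes almost surely on $\mathcal E$. If both indicators were one, it would be at most $-|S_i|<0$. This proves (c), and the other three cases give (d).
\end{proof}

\section{Processes with infinitely many jumps}

\begin{proposition}\label{prop:infinite}
If $X$ has $\sigma=0$ and infinitely many jumps, then $X$ is monotone almost surely on $\mathcal E$.
\end{proposition}

\begin{proof}
\emph{Step 1.} We claim that, almost surely on $\mathcal E$, each indicator $I(t\in S_i)$ is almost everywhere constant on $(0,U_i)$, and also on $(U_i,1)$. Reversing both paths preserves $Q$, so it suffices to treat $(U_i,1)$.

Let $A=\{G_i=0\}$, and let $\pi_k$ be the conditional probability of $A$ given $Y$ and all $U_l$ with $l\neq k$. Thus $\pi_k$ is the measure of the set of times to which jump $k$ can be moved so that $G_i=0$. Approximating $A$ by events depending on $Y$ and finitely many $U_l$ shows that $\pi_k\to I(A)$ in $L^1$. Choose a deterministic sequence of jumps along which this convergence is almost sure. Almost surely, infinitely many of them have $U_k<U_i$.

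Fix a path $X$ that satisfies Lemma~\ref{lem:critical}(b) but violates the claim on $(U_i,1)$. By connectedness, there is $t_0\in(U_i,1)$ every neighbourhood of which meets both $S_i$ and its complement in positive measure. By (b), $t_0$ is not a jump time. So $X$ is continuous at $t_0$, and $z=X(t_0)$ is an endpoint of $J_i$. The path spends no time at $z$. Hence, in every neighbourhood of $t_0$ and for every $y>0$, it spends positive time in both $(z-y,z)$ and $(z,z+y)$.

For a fixed lag $h>0$, Lemma~\ref{lem:ties} shows that $X(U_i+h)$ is almost surely not an endpoint of $J_i$. After discarding a null set of paths $X$, we may thus assume that $t_0-U_i$ is none of the finitely many lags at which $Y$ can have a tie with positive probability. For almost every $Y$, then, $Y$ is continuous at $t_0$ and $Y(t_0)\neq Y(U_i)$. By \eqref{eq:wsign}, there is an interval $(t_0-h,t_0+h)\subset(U_i,1)$ on which $w(U_i,\cdot)$ has a constant nonzero sign and $|X-z|<|\beta_i|/2$.

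On $A$ we can choose $k$ with $U_k<U_i$, $|\beta_k|<|\beta_i|/2$ and $\pi_k>1-h$. There are then $v_1\in(t_0-h,t_0)$ and $v_2\in(t_0,t_0+h)$ such that moving jump $k$ to either time gives $G_i=0$. Subtracting these two values of $G_i$ yields
$$
\int_{v_1}^{v_2}\big[I\{X(t)+\beta_k\in J_i\}-I\{X(t)\in J_i\}\big]w(U_i,t)\dd t=0,
$$
where $X$ and $J_i$ are those of the original path. Both $X(t)$ and $X(t)+\beta_k$ are within $|\beta_i|$ of $z$, so the bracket does not change sign. It is nonzero when $X(t)$ lies strictly between $z-\beta_k$ and $z$, which happens on a set of positive measure. This contradiction and Fubini's theorem prove the claim.

\emph{Step 2.} Uniform continuity of $F_X$ gives $|S_k|\to0$. By Step 1, on $\mathcal E$ we have $|S_k|=0$ whenever $|S_k|<\min(U_k,1-U_k)$. Therefore, almost surely on $\mathcal E$,
\begin{equation}\label{eq:dense}
\text{the times $U_k$ with $|S_k|=0$ are dense in $(0,1)$.}
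\end{equation}
Suppose that $\pr(\mathcal E)>0$. After a reflection, some upward jump $k$ has $|S_k|=0$ with positive probability. On that event, $X(U_k+h)\geq X(U_k)$ for all small $h>0$.

For fixed $u\in(0,1)$, consider the event that $X(u+h)\geq X(u)$ for all small $h>0$. It is unaffected by subtracting finitely many terms $\beta_lI(U_l\leq t)$. It is thus a tail event of $(U_l)$, and its probability is zero or one. By stationarity, this probability does not depend on $u$. The same probability applies at $u=U_l$, as one sees by subtracting jump $l$. It must therefore equal one. By time reversal, also $X(U_l-h)\leq X(U_l-)$ for all small $h>0$, almost surely, for every $l$.

If $X$ had a downward jump $i$, it would follow that $S_i$ has positive measure on both sides of $U_i$. On $\mathcal E$, Step 1 would give $|S_i|=1$, making $G_i$ a nonzero multiple of $1/2-r(U_i)$. As $r(U_i)$ is uniform, this contradicts Lemma~\ref{lem:critical}(a). So all jumps are upward.

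If now $|S_k|=0$, then $X(s)\leq X(U_k-)$ for all $s<U_k$. Otherwise the path, having no downward jumps, would visit $J_k$ on its way down to $X(U_k-)$. Together with \eqref{eq:dense} and right-continuity, this shows that $X$ is nondecreasing on $\mathcal E$.
\end{proof}

\section{Piecewise linear processes}\label{s:linear}

\begin{proposition}\label{prop:linear}
If $X$ and $Y$ are piecewise linear, then $|Q|>1/4$ almost surely on $\mathcal E$.
\end{proposition}

\begin{proof}
By scaling and reflection, assume that both slopes equal one. Fix a realization for which the conclusions of Lemma~\ref{lem:critical} hold for both paths. We shall show that $Q>1/4$. The positive slope gives a \emph{barrier property}. If a level $z$ lies in the closed chord of no jump in some time interval, then a path that is at or above $z$ stays strictly above $z$ for the rest of that interval.

\emph{Step 1: inversions.} An inversion of $X$ is a pair $s<t$ with $X(s)>X(t)$. Given one, choose a level $y$ strictly between these values that is not an endpoint of a chord. Among the jumps in $(s,t]$ whose chords contain $y$, let $l$ have the longest chord $J_l=(b,a)$. Since chords are nested or disjoint, $a$ and $b$ are barriers on $[s,U_l)$ and on $[U_l,t]$.

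Jump $l$ is downward, since otherwise $X(t)\geq a>y$. We have $X(s)>b$, $X(U_l-)=a$, $X(U_l)=b$ and $X(t)<a$. The barrier property then gives
\begin{equation}\label{eq:inside}
[s,t]\subseteq S_l\cup\{U_l\}.
\end{equation}
By Lemma~\ref{lem:critical}(c), the level $Y(U_l)$ is a barrier for $Y$ on $[s,t]$. Hence $Y(s)<Y(U_l)\leq Y(t)$. In particular, \emph{$X$ and $Y$ have no common inversion}.

If $t\in S_k$, then $t$ forms an inversion of $X$ either with $U_k$ or with every time just before $U_k$. Since $Y$ is continuous at $U_k$, it follows from \eqref{eq:wsign} that
\begin{equation}\label{eq:side}
\sgn w(U_k,t)=\sgn(t-U_k)\quad\text{for almost every }t\in S_k.
\end{equation}

\emph{Step 2: windows.} Let $J_i=(b,a)$ be maximal under inclusion. Its endpoints are barriers before and after $U_i$. If jump $i$ is upward, then $S_i$ is empty, so $J_i$ contains no other chord. If it is downward, then $W_i=S_i\cup\{U_i\}$ is an interval with endpoints $s_1<U_i<s_2$. We call $W_i$ a \emph{window}, and $(s_1,U_i)$ and $(U_i,s_2)$ its \emph{parts}.

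The windows of $X$ are disjoint, and by \eqref{eq:inside} each inversion lies in a single window. Consequently,
\begin{equation}\label{eq:block}
r_X(t)=t\ \text{ outside the windows of $X$},\qquad \int_{W_i}\{r_X(t)-t\}\dd t=0.
\end{equation}

Let $D$ be the finite set of moduli of subset sums of the $\beta_k$. If $s_1>0$, then $X(s_1)=b$, and so $U_i-s_1\in D$. Likewise $s_2-U_i\in D$ if $s_2<1$. Almost surely no $U_i$ lies in $\{1/2\}\cup D\cup(1-D)$, and we assume this, together with its analogue for $Y$. It follows that a window with parts of equal length has $s_1>0$ and $s_2<1$.

Call a window \emph{simple} if its parts have equal length and it contains no other jump of its own path. A simple window $W_i$ has half-length $|\beta_i|$, and on its parts
\begin{equation}\label{eq:simple}
r_X(t)-t=t-U_i-|\beta_i|\sgn(t-U_i).
\end{equation}
Steps 3 and 4 show that all windows are simple. We treat the windows of both paths in order of decreasing length. By symmetry, consider a window $W_i$ of $X$, and assume that all longer windows are simple.

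\emph{Step 3: a balance equation.} Put $\psi(x)=\sgn(x)$ for $\mathcal T$ and $\psi(x)=x$ for $\mathcal R$. Suppose that $J_k\subseteq J_i$ and that $S_k$ meets both parts of $W_i$ in positive measure. We claim that
\begin{equation}\label{eq:balance}
\int_{S_k}\psi(t-U_k)\dd t=0.
\end{equation}
For $\mathcal T$, this follows from $G_k=0$ and \eqref{eq:side}. For $\mathcal R$ there are two cases.

First, let $U_i$ lie in a window of $Y$. By Lemma~\ref{lem:critical}(c) and (d), $W_i$ lies in one part of that window, up to endpoints. That window is therefore longer than $W_i$, and so is simple. By \eqref{eq:simple}, $r$ is affine with slope two inside $W_i$, and $G_k=0$ gives \eqref{eq:balance}.

Second, let $U_i$ lie in no window of $Y$. Windows are intervals, so none of them contains $S_k$ up to a null set. By Lemma~\ref{lem:critical}(d), $U_k$ lies in no window of $Y$, and each such window is contained in $S_k$ or disjoint from it, up to null sets. Equation \eqref{eq:block} for $Y$ gives $r(U_k)=U_k$ and $\int_{S_k}r=\int_{S_k}t\dd t$. Again $G_k=0$ gives \eqref{eq:balance}.

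Taking $k=i$ shows that the parts of $W_i$ have equal length. By Step 2, the path runs from $b$ to $a$ during each part. It is below $b$ before $s_1$ and above $a$ after $s_2$.

\emph{Step 4: there are no further jumps in $W_i$.} Let $J_k\subseteq J_i$. By Lemma~\ref{lem:critical}(b), the path enters $J_k$ only by rising from the lower endpoint, and leaves only by rising to the upper endpoint. Thus $S_k$ is a finite union of intervals of this kind, called \emph{passes}. An \emph{ascent} of $J_k$ is either a pass or an upward jump whose chord contains $J_k$. Each part of $W_i$ contains an ascent of $J_k$. The path lies below $J_k$ before the first ascent and above $J_k$ after the last.

We show that first and last ascents are always passes. If an upward jump $l$ is the first or last ascent of some $J_k\subseteq J_i$, then $J_l\subseteq J_i$, and $l$ is also the first or last ascent of $J_l$. Choose such an $l$ with the longest chord, and suppose that it is the first ascent of $J_l$; the other case is symmetric. The last ascent of $J_l$ is different from $l$. It cannot be a jump, because that jump would have a longer chord. So $S_l$ has positive measure and lies after $U_l$. Then \eqref{eq:side} gives $G_l>0$, a contradiction. In particular, \eqref{eq:balance} holds for every $J_k\subseteq J_i$.

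Call a downward jump $k$ with $J_k\subsetneq J_i$ \emph{extreme} if the first pass of $J_k$ ends at $U_k$ or the last pass starts at $U_k$. Suppose that the first pass of some $J_k\subseteq J_i$ contains a jump, and let $l$ be the earliest one. Then $J_l\subsetneq J_k$, and the path stays below $X(U_l-)$ before $U_l$. If $l$ were upward, it would be the first ascent of $J_l$, which was just excluded. So $l$ is downward and extreme. In the same way, the latest jump within a last pass is extreme.

Assume that $W_i$ contains a jump other than $i$. The two parts of $W_i$ are the first and last passes of $J_i$, so an extreme jump exists. Let $k$ be one with the shortest chord. The first and last passes of $J_k$ then contain no jumps, and each lasts exactly $|\beta_k|$. Suppose that the first pass ends at $U_k$; again the other case is symmetric. Then $U_k<U_i$. A second pass starts at $U_k$ and ends before $U_i$, whereas the last pass lies after $U_i$. Therefore
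$$
S_k\cap(0,U_k)=(U_k-|\beta_k|,U_k),\qquad |S_k\cap(U_k,1)|>|\beta_k|.
$$
For either choice of $\psi$, the integral in \eqref{eq:balance} is strictly positive. This contradiction shows that $W_i$ is simple.

\emph{Step 5: the values of the coefficients.} If there are no windows, then $Q=1$. Assume that there is at least one.

A simple window of half-length $a$ contributes inversions of area $a^2/2$. By Step 1, the discordant pairs $s<t$ form, up to a null set, the disjoint union of the inversions of $X$ and those of $Y$. Hence
\begin{equation}\label{eq:Tvalue}
\mathcal T=1-2\sum_Wa_W^2,
\end{equation}
where the sum runs over the windows of both paths and $a_W$ is the half-length of $W$. Let $a<1/2$ be the largest half-length, attained, say, by a window of $X$ centred at $u\in(a,1-a)$. No window of $Y$ contains $u$. Otherwise its centre would lie within $a$ of $u$, contrary to Lemma~\ref{lem:critical}(c). The half-lengths for $X$ sum to at most $1/2$. Those for $Y$ sum to at most $u/2$ on the left of $u$, and to at most $(1-u)/2$ on the right. So
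$$
\sum_Wa_W^2\leq\frac a2+\frac{u^2+(1-u)^2}4\leq\frac a2+\frac{a^2+(1-a)^2}4=\frac14+\frac{a^2}2<\frac38,
$$
and $\mathcal T>1/4$.

For Spearman's coefficient, Lemma~\ref{lem:critical}(c) and (d) show that any two windows are disjoint, or one lies in a part of the other. Call a window \emph{inner} if it lies in another window, and \emph{outer} otherwise. An inner window contains no further window, since the windows of each path are disjoint. We use $\mathcal R=1-6\int(r_X-r_Y)^2$.

By \eqref{eq:simple}, the displacement $r_X(t)-t$ or $r_Y(t)-t$ on a window of half-length $a$ has integral zero, and its square has integral $2a^3/3$. The integral of its product with any affine function of slope one is $2\int_0^ax(x-a)\dd x=-a^3/3$. Expanding the square therefore gives
\begin{equation}\label{eq:Rvalue}
\mathcal R=1-4\sum_{W\text{ outer}}a_W^3-8\sum_{W\text{ inner}}a_W^3.
\end{equation}
In each part of an outer window of half-length $a$, the inner half-lengths sum to at most $a/2$. That window and its inner windows thus subtract at most $4a^3+16(a/2)^3=6a^3$. The outer half-lengths sum to less than $1/2$, so $\mathcal R>1-6/8=1/4$.
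\end{proof}

\section{Proofs of Theorem~\ref{thm:density} and Corollaries~\ref{cor:uniform} and~\ref{cor:tests}}

\begin{proof}[Proof of Theorem~\ref{thm:density}(a)]
Let $N\subseteq[-1/4,1/4]$ be a Borel null set, which we may take to be symmetric. Suppose that $\pr\{Q(X,Y)\in N\}>0$ for some independent proper $X$ and $Y$. By Proposition~\ref{prop:brown}, neither has a Brownian component. If $X$ has infinitely many jumps, then by Proposition~\ref{prop:infinite} it is monotone on this event. Replacing $X$ by the path $t\mapsto t$ changes at most the sign of $Q$ there, so the probability remains positive. The same replacement can then be made for $Y$. We reach two piecewise linear processes, contradicting Proposition~\ref{prop:linear}.

So $N$ has probability zero for every proper pair. Lemma~\ref{lem:flat} extends this to layered pairs, and Theorem~\ref{thm:limit} extends it to all subsequential limits.
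\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}(b)]
For $h=1/2,1/3,\ldots$, define
$$
A_h(f)=\frac1h\int_0^h\!\int_0^{1-h}\sgn\{f(t+u)-f(t)\}\dd t\dd u.
$$
By Lemma~\ref{lem:order}, the subsequence argument for Theorem~\ref{thm:limit} also applies to the vector formed by $\Qn$ and all the $A_h(X^{(n)})$. Along a further subsequence, it has a limit $(Q,(A_h))$ whose law is a mixture of the corresponding laws for layered pairs.

Let $N$ be any Borel null set. For a proper pair, Propositions~\ref{prop:brown} and~\ref{prop:infinite} show that the first path is monotone or piecewise linear almost surely on $\{Q\in N\}$. Hence $|A_h|\to1$ as $h\to0$, almost surely on that event. This implication passes to layered pairs by Lemma~\ref{lem:flat}, and then to mixtures.

On the other hand, put $\theta=\limsup_m|\E\sgn(X_m)|<1$. Then $\limsup_n|\E A_h(X^{(n)})|\leq\theta$. Signs whose starting times differ by more than $h$ are independent, so $A_h(X^{(n)})$ has variance at most $2h$. The limit $A_h$ inherits both bounds. By Chebyshev's inequality, $\pr\{|A_h|>(1+\theta)/2\}\to0$. Thus $\pr(|A_h|\to1)=0$, and so $\pr(Q\in N)=0$.
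\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}(c)]
Let $n_k=4^{k^2}$ and $b_k=4^{k^3}$. For $0<a<1$, place mass $k/n_k$ at $b_k/k$ and mass $1/n_k$ at $-ab_k$, for every $k\geq1$, and place the remaining mass at zero. Let $\mu_a$ be the convolution of this law with the standard normal law.

Among $n_k$ independent increments with law $\mu_a$, the probability of seeing an atom of index greater than $k$ tends to zero. The atoms of smaller index and the normal terms contribute $O_p(n_kb_{k-1})=o_p(b_k)$. The law of large numbers and the Poisson limit theorem, applied to the two atoms of index $k$, give
$$
X^{(n_k)}(t)/b_k\longrightarrow t-a\Pi(t)
$$
in finite-dimensional distributions, where $\Pi$ is a unit-rate Poisson process. The convergence therefore holds in order.

Give the second walk increments with law $\mu_c$, where $0<2c<a<1/2$. With positive probability, the two limit paths have one and two jumps, arranged as in Section~\ref{sec:density}. Their windows are then simple and nested, and the paths have no common inversion. The calculations leading to \eqref{eq:Tvalue} and \eqref{eq:Rvalue} apply and give \eqref{eq:example}. By Lemma~\ref{lem:order}, these values are atoms of the limits along $(n_k)$. Each ranges over all of $(1/4,1)$ as $(a,c)$ varies. Positive increments give the value one, and reflecting one walk gives the negative values.
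\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
If the assertion fails, there are $p>0$, increasing sizes $n_j$, laws $P_j\in\mathcal P_{n_j}$, numbers $\delta_j\downarrow0$ and points $x_j\to x\in[-1/4,1/4]$ with $P_j(|\Qn-x_j|\leq\delta_j)\geq p$. These laws form a subsequence of a model satisfying Assumption~\ref{ass}. By the portmanteau theorem, any limit along them has mass at least $p$ at $x$. This contradicts Theorem~\ref{thm:density}(a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tests}]
For $\delta>0$, we have $\pr(|\Qn|\leq c_n)\leq\pr(|\Qn|\leq\delta)+\pr(c_n>\delta)$. Along a subsequence with $\Qn\dto Q$, the upper limit of the right side is at most $\pr(|Q|\leq\delta)$. This tends to zero with $\delta$ by Theorem~\ref{thm:density}(a), which proves \eqref{eq:reject}. Uniformity follows from Corollary~\ref{cor:uniform}.

For independent increments, the two stated conditions imply Assumption~\ref{ass}(ii). If one of them fails, then along a subsequence the corresponding walk is identically zero with probability bounded away from zero. On that event $\Qn=0$, so \eqref{eq:reject} fails.
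\end{proof}

\begin{thebibliography}{99}

\bibitem{blm} J. Bertoin, A. Lindner and R. Maller. On continuity properties of the law of integrals of L\'evy processes. In \emph{S\'eminaire de Probabilit\'es XLI}, 137--159. Springer, 2008.

\bibitem{bog} E. Boguslavskaya. Testing independence from one pair of paths. arXiv:2612.50788.

\bibitem{bfw} J. Borga, V. F\'eray and P. Winkler. Permutons. arXiv:2611.12104, 2026.

\bibitem{bg} J. Breitung and C. Gouri\'eroux. Rank tests for unit roots. \emph{J. Econometrics}, 81:7--27, 1997.

\bibitem{darling} D. A. Darling. The influence of the maximum term in the addition of independent random variables. \emph{Trans. Amer. Math. Soc.}, 73:95--107, 1952.

\bibitem{dls} Yu. A. Davydov, M. A. Lifshits and N. V. Smorodina. \emph{Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society, 1998.

\bibitem{erz} P. A. Ernst, L. C. G. Rogers and Q. Zhou. Yule's ``nonsense correlation'': Moments and density. \emph{Bernoulli}, 31:412--431, 2025.

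\bibitem{esw} P. A. Ernst, L. A. Shepp and A. J. Wyner. Yule's ``nonsense correlation'' solved! \emph{Ann. Statist.}, 45:1789--1809, 2017.

\bibitem{frl} V. F\'eray and K. Rivera-Lopez. The permuton limit of random recursive separable permutations. \emph{Confluentes Math.}, 15:45--82, 2023.

\bibitem{hajek} J. H\'ajek. Limiting distributions in simple random sampling from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, 5:361--374, 1960.

\bibitem{k73} O. Kallenberg. Canonical representations and convergence criteria for processes with interchangeable increments. \emph{Z. Wahrsch. Verw. Gebiete}, 27:23--36, 1973.

\bibitem{k05} O. Kallenberg. \emph{Probabilistic Symmetries and Invariance Principles}. Springer, 2005.

\bibitem{ns} I. Nourdin and T. Simon. On the absolute continuity of L\'evy processes with drift. \emph{Ann. Probab.}, 34:1035--1051, 2006.

\bibitem{phillips} P. C. B. Phillips. Understanding spurious regressions in econometrics. \emph{J. Econometrics}, 33:311--340, 1986.

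\bibitem{pillai} U. Pillai. Exact laws of Yule's nonsense correlation for two and three random walks. arXiv:2612.27038, 2026.

\bibitem{sv} J. Serrin and D. E. Varberg. A general chain rule for derivatives and the change of variables formula for the Lebesgue integral. \emph{Amer. Math. Monthly}, 76:514--520, 1969.

\bibitem{xz} Z. Xie and L. Zhu. Nonsense rank correlations between independent random walks. arXiv:2611.20572, 2026.

\bibitem{yule} G. U. Yule. Why do we sometimes get nonsense-correlations between time-series? \emph{J. R. Statist. Soc.}, 89:1--63, 1926.

\bibitem{zx} L. Zhu and Z. Xie. Nonsense nonlinear correlations between independent random walks. arXiv:2611.16614, 2026.

\end{thebibliography}
\end{document}
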